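# The Cost of Spread: A Sharp Exponential Threshold for Stable Function-Space Fitting of One-Step Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

DriftSpread (Luo et al., 2026) trains a one-step policy by alternating a critic-guided Drift with a Spread that matches a noised copy of the policy in maximum mean discrepancy (MMD). Its convergence theorem assumes exact fits, while its implementation takes one optimizer step per fit. We determine how many steps are needed, in the small-step limit with exact Drift and population gradients in function space. Our lower bounds cover all kernels with a radial nonincreasing spectral density, and all fixed-coefficient first-order optimizers that are stable at the target and along the run. For an explicit quadratic critic on $\mathbb R^d$ with a bounded ripple of polynomial frequency, fewer than $e^{d/4-o(d)}$ steps per cycle leave a time-averaged total variation error of almost $1/2$, from any initialization. Exact fitting needs only polynomially many cycles for the same critic. For runs that settle, the error is almost $1$ even on a strongly concave critic with condition number $1+o(1)$. The exponent is sharp: with the Coulomb kernel and $e^{d/4+o(d)}$ steps, the limiting equation has a stationary policy with vanishing error. For more general strongly concave base critics, $d/4$ becomes half the value gap between the greedy and Boltzmann policies at unit temperature.

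## 1 Introduction

| Critic and assumptions | Spread steps $K$ | Total variation error |
|---|---|---|
| Bounded ripple; stable at the target and along the run | $\le e^{d/4-o(d)}$ | $\ge 1/2-\varepsilon$ |
| Strongly concave; same stability; the run settles | $\le e^{d/4-o(d)}$ | $\ge 1-\varepsilon$ |
| Bounded ripple; stable along the run only | $\le e^{\sqrt d/15}$ | $\ge 1/5$ |
| Either critic; Coulomb kernel; stationary policy | $\ge e^{d/4+o(d)}$ | $o(1)$ |

Table 1: **Results for perturbed quadratic critics in large dimension**, in the model of Section 4.

One-step generative policies produce an action with a single network evaluation, but they have no tractable density. This makes the entropy term of maximum-entropy (MaxEnt) reinforcement learning hard to optimize. Building on Drifting models (Deng et al., 2026), Luo et al. (2026) avoid the density by splitting each update. Drift regresses the actor onto actions moved along the critic gradient. Spread then fits the actor to its own noised distribution.

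They prove convergence to the Boltzmann target when both losses vanish in every cycle. Their algorithm, however, gives each loss one optimizer step. For an unrestricted actor, one gradient step does solve the Drift regression. The question is therefore whether exact Spread can be replaced by a moderate number $K$ of steps, perhaps with a better kernel or an accelerated optimizer.

We show that under stable function-space fitting it cannot. The governing quantity is the *value gap* $\Lambda$, the maximum of the critic minus its mean under the Boltzmann policy. A typical action has about $e^{-\Lambda}$ times the peak density. The peak limits the step size, while the typical density sets the strength of Spread at fine scales. Acceleration recovers a factor of order $K^2$ and no more, so the threshold is $K\approx e^{\Lambda/2}$.

Our contributions, all for the small-step limit, are as follows. (1) We prove the lower bound $e^{\Lambda/2-o(d)}$ for rippled critics under the kernel and stability conditions above, even when the kernel, optimizer and initial policy are tuned to the critic. (2) We give versions for a strongly concave critic and for optimizers that need not be stable at the target. (3) We construct an optimizer whose stationary policy attains the exponent $\Lambda/2$ with the Coulomb kernel.

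## 2 Related Work

**Finite fitting in DriftSpread.** Luo et al. (2026, Appendix C) show that joint fitting is biased on a two-dimensional Gaussian. The closest work is Zhang and Zhang (2026, Section 4), who also keep Drift exact and limit Spread. For Gaussian actors, quadratic critics and a Gaussian kernel, they show that one step generally cannot preserve the exact-fit equilibrium. In their seven-dimensional example, two steps can. We consider unrestricted actors and a whole class of kernels, and find that the required number of steps is exponential. We know of no earlier superpolynomial bound for this problem.

**Kernel scores and deterministic sampling.** The Spread field below is the negative of a population-level curl-free score estimator with iterative regularization (Zhou et al., 2020). Maoutsa et al. (2020) drive particles with kernel score estimates. That kernel repulsion weakens in high dimension is known for Stein variational gradient descent (Zhuo et al., 2018; Ba et al., 2022). Cao et al. (2026) defeat Langevin dynamics with adversarial score errors. Our obstruction uses neither finite samples nor an adversarial estimator.

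**Polynomial methods and Coulomb flows.** Bounding first-order methods through polynomials is classical (Nemirovsky, 1992). Mohri et al. (2026) use polynomial approximation to bound the bias of logarithmic rewards on finite spaces. MMD flows toward a fixed target are studied by Arbel et al. (2019), and for the Coulomb kernel by Boufadène and Vialard (2023) and Chizat et al. (2026). Our upper bound combines a Jackson-type polynomial with the standard equilibrium profile of a nonlinear Fokker–Planck equation (Carrillo et al., 2001).

## 3 Preliminaries

### 3.1 MaxEnt policy improvement and exact cycles

Fix a state and a critic $Q\in C^2(\mathbb R^d)$ with bounded Hessian. We set the temperature to one by rescaling $Q$ and time. The Boltzmann target is $p^*\propto e^Q$.

An actor is a map $f\in L^2(p_{\rm ref};\mathbb R^d)$ from reference noise to actions, and its policy $p$ is the law of $f$. We write $\mathcal H(p)$ for differential entropy and $\|\cdot\|_p$ for the $L^2(p)$ norm. The suboptimality of $p$ in the MaxEnt objective $\mathbb E_pQ+\mathcal H(p)$ is $\mathrm{KL}(p\|p^*)\ge2\,\mathrm{TV}(p,p^*)^2$.

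Drift replaces $f$ by $f+\eta\nabla Q\circ f$. The Spread target $\tilde p$ is the law of this new actor plus independent noise $\sqrt{2\eta}\,\zeta$. Here $\zeta$ is centered, with identity covariance and finite third moment. Spread minimizes
$$\mathcal L(f)=\tfrac12\mathrm{MMD}_h^2(\operatorname{law}f,\tilde p).$$

### 3.2 Kernels and curvature

With $\hat p(\omega)=\mathbb E_pe^{-i\omega\cdot x}$, a kernel $h$ with spectral density $\rho$ gives $\mathrm{MMD}_h^2(p,\nu)=\int|\hat p-\hat\nu|^2\rho$. We call the kernel *admissible* if $\rho\ge0$ is nonzero, radial and nonincreasing in $|\omega|$, with
$$\int_{|\omega|\le1}|\omega|^2\rho<\infty,\qquad \sup_{|\omega|\ge1}|\omega|^2\rho<\infty.$$
It is *smooth* if also $\int(1+|\omega|^4)\rho<\infty$. Admissible kernels include Gaussians of any bandwidth, their finite sums, Matérn kernels, and the Coulomb kernel $\rho=(2\pi)^{-d}|\omega|^{-2}$. All kernels below are admissible.

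Let $\mathcal F$ be the real Hilbert space of $g\in L^2(\rho)$ with $g(-\omega)=\overline{g(\omega)}$. For a density $p$, define
$$Jg(x)=\int i\omega e^{i\omega\cdot x}g(\omega)\rho(\omega)\,d\omega,\qquad L(p)=\sup_{\|g\|\le1}\|Jg\|_p^2,\qquad \xi_p=|\omega|^2\hat p .$$
The part of $Jg$ with $|\omega|\ge1$ is understood in $L^2(dx)$. When $L(p)<\infty$, we view $J$ as a map into $L^2(p)$ and set $C_p=J^*J$. The number $L(p)=\|C_p\|$ is the largest curvature of $\mathcal L$ at an exact fit with law $p$.

## 4 Finite Spread Fitting

We first derive the dynamics produced by $K$ Spread steps and define stability. We then state the lower bounds and the matching construction. Proofs are in the appendices.

### 4.1 From optimizer steps to a velocity field

Starting from the post-Drift actor $f^{(0)}$, a *$K$-step optimizer* computes
$$f^{(j+1)}=f^{(j)}-\sum_{i\le j}c_{ji}\nabla\mathcal L(f^{(i)}),\qquad 0\le j<K,$$
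with gradients in $L^2(p_{\rm ref})$. The real coefficients $c_{ji}$ and the kernel may depend on the critic, but not on $\eta$. This includes step-size schedules, heavy-ball momentum and Chebyshev iteration.

On a scalar quadratic of curvature $t$, the optimizer multiplies the error by $1-P(t)$, where $P(t)=tq(t)$ and $q$ is a polynomial of degree less than $K$. Every such $q$ occurs: take $K-1$ plain gradient steps, and let the last step combine the $K$ gradients. When $L(p)<\infty$ and $\xi_p\in\mathcal F$, define
$$S_p=-Jq(C_p)\xi_p,\qquad V_p=\nabla Q+S_p,\qquad D_p=\langle\xi_p,q(C_p)\xi_p\rangle .$$
These are the Spread field, the total velocity, and the rate at which Spread produces entropy.

A *run* is a weakly continuous curve of densities $(p_\tau)_{\tau\ge0}$ such that $p_0$ has finite entropy and second moment, $\|V_{p_\tau}\|_{p_\tau}^2$ and $D_{p_\tau}$ are locally integrable, and
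$$\partial_\tau p_\tau+\nabla\cdot(p_\tau V_{p_\tau})=0\quad\text{weakly},\tag{1}$$
$$\mathcal H(p_T)-\mathcal H(p_0)\ge\int_0^T\big(\mathbb E_{p_\tau}\Delta Q+D_{p_\tau}\big)\,d\tau\quad\text{for all }T.\tag{2}$$

**Proposition 4.1 (Small-step limit).** *Fix a smooth kernel, a $K$-step optimizer and an initial actor whose policy has finite entropy. As $\eta\downarrow0$, the actor after $\lfloor\tau/\eta\rfloor$ cycles converges in $L^2$ for each $\tau$. The limiting policies form a run, with equality in (2).*

For kernels that are not smooth, we take (1) and (2) as the definition of the dynamics. Like Luo et al., we send $\eta$ to zero before sending time to infinity. The error of a run is
$$\mathrm{err}=\liminf_{T\to\infty}\frac1T\int_0^T\mathrm{TV}(p_\tau,p^*)\,d\tau .$$
A run *settles* if $\frac1T\int_0^T\|V_{p_\tau}\|_{p_\tau}^2d\tau\to0$. A policy $p$ is *stationary* if the constant curve at $p$ is a run and $\|V_p\|_p=0$.

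### 4.2 Stability and gain

The optimizer is *stable at $p$* if $L(p)<\infty$ and $|1-P|\le1$ on $[0,L(p)]$. That is, it does not amplify the error on any quadratic of curvature at most $L(p)$. Individual steps may be arbitrarily long. It *does not overshoot at $p$* if moreover $P\le1$ on this interval.

It has *gain at most $\Gamma$ at $p$* if $L(p)<\infty$ and
$$0\le q\le\Gamma/L(p)\quad\text{on }[0,L(p)].$$
By Markov's polynomial inequality, a polynomial of degree $K$ bounded by one on $[0,L]$ has derivative at most $2K^2/L$ there. Hence stability implies gain at most $2K^2$.

*Plain gradient descent* will mean steps $\gamma_j\in[0,2/L(p)]$ at the policies under consideration. It is stable and has gain at most $2K$, because $q(t)=\sum_j\gamma_j\prod_{i<j}(1-\gamma_it)$.

### 4.3 Lower bounds

A *base critic* is a $C^2$ function $Q_0$ with its maximum at the origin and $I\preceq-\nabla^2Q_0\preceq dI$. Its value gap is
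$$\Lambda=Q_0(0)-\mathbb E_\mu Q_0,\qquad\mu\propto e^{Q_0}.$$
For a quadratic, $\Lambda=d/2$. We add a ripple in $m$ coordinates:
$$Q=Q_0+\varphi,\qquad\varphi(x)=a\sum_{i=1}^m\cos(ux_i),\qquad u=d^7.\tag{3}$$

**Theorem 4.2 (Exponentially many steps are necessary).** *For every $\varepsilon\in(0,1/2)$ there are constants $a,m,d_0$ such that the following holds for $d\ge d_0$, every base critic, and $Q$ as in (3). For any admissible kernel and any $K$-step optimizer, consider a run such that the optimizer is stable at $p^*$ and along the run. Then*
$$K\le\exp(\Lambda/2-d^{2/3})\quad\Longrightarrow\quad\mathrm{err}\ge\tfrac12-\varepsilon .$$
*For plain gradient descent, the conclusion holds for all $K\le\exp(\Lambda-2d^{2/3})$.*

These critics are easy under exact fitting. Since $\varphi$ is bounded, $p^*$ satisfies a log-Sobolev inequality with a dimension-free constant. Also, $\nabla Q$ is $O(d^{14})$-Lipschitz. Exact cycles with Gaussian noise are unadjusted Langevin steps, so $\mathrm{poly}(d,1/\delta)$ cycles from a standard Gaussian reach KL divergence $\delta$ (Vempala and Wibisono, 2019).

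The next result makes the ripple so small that the Hessian of $Q$ is within $d^{-7}$ of $-I$.

**Theorem 4.3 (A strongly concave critic).** *For every $\varepsilon\in(0,1/2)$ there are $m,d_0$ such that the following holds for $d\ge d_0$, $Q_0=-|x|^2/2$ and $a=u^{-3}$. For any admissible kernel, suppose the gain is at most $2\exp(d/2-2d^{2/3})$ at $p^*$ and along a run. This includes stable optimizers with $K\le\exp(d/4-d^{2/3})$.*

*(i) If the run settles, then $\mathrm{err}\ge1-\varepsilon$. It always settles when $K=1$ and the kernel is smooth.*

*(ii) If the optimizer does not overshoot along the run, then $\mathrm{err}\ge d^{-60}$, whether or not the run settles.*

Stability at $p^*$ involves the peak of the target, which carries little mass. Superpolynomial bounds survive without it.

**Theorem 4.4 (Without stability at the target).** *Let $Q_0=-|x|^2/2$, with $a,m$ from Theorem 4.2 for $\varepsilon=0.01$. Fix $\sigma\in(0,1)$ and let $d$ be large. For any admissible kernel, suppose the optimizer is stable along a run.*

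*(i) If $K\le\exp(\sqrt d/15)$, then $\mathrm{err}\ge1/5$.*

*(ii) Suppose it is also stable at some density within total variation $1/2$ of $\mathcal N(0,\sigma^2I)$. If $K\le\sigma^{-d/2}\exp(-d^{2/3})$, then $\mathrm{err}\ge0.49$.*

Part (ii) applies when one kernel and optimizer must also serve a second state with a narrower target.

### 4.4 A matching construction

For the Coulomb kernel, Appendix A.2 shows that
$$S_p=-P(p)\,\nabla\log p .\tag{4}$$
Exact diffusion corresponds to $P\equiv1$. It therefore suffices to make $P$ close to one between the typical density and the peak density.

**Theorem 4.5 (The exponent is attained).** *Let $Q$ be as in (3) with $am$ bounded by a constant, let $d$ be large, and let $K\ge\exp(\Lambda/2+d^{2/3})$. For the Coulomb kernel, some $K$-step optimizer has a stationary policy $p_\infty$ with*
$$\mathrm{TV}(p_\infty,p^*)\le Ce^{-cd^{1/6}} .$$
*The optimizer is stable and does not overshoot at $p^*$ and at $p_\infty$.*

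*If $Q$ is $\alpha$-strongly concave, then from every $p_0$ with finite second moment, equation (1) with the field (4) has a gradient-flow solution satisfying $W_2(p_\tau,p_\infty)\le e^{-\alpha\tau}W_2(p_0,p_\infty)$.*

*Plain gradient descent achieves the same conclusions for $K\ge\exp(\Lambda+2d^{2/3})$.*

Take the critic of Theorem 4.2 with $\varepsilon<1/4$. Let $K^*$ be the least $K$ for which some kernel, optimizer and run meet its stability conditions and have $\mathrm{err}\le1/4$. Theorems 4.2 and 4.5 give
$$\log K^*=\tfrac12\Lambda+O(d^{2/3}).$$
For plain gradient descent, the leading term is $\Lambda$.

## 5 Conclusion and Limitations

In this model, the exact Spread fit stands in for exponentially many stable optimizer steps. Changing the admissible kernel cannot beat the exponent $\Lambda/2$, and acceleration halves the exponent of plain gradient descent. The obstruction comes from pairing an unfiltered Drift with a kernel-filtered Spread. Our bounds do not apply to methods that filter both terms alike, such as Stein variational gradient descent (Liu and Wang, 2016).

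The results have three main limitations. First, they concern function-space gradients and a kernel held fixed as $\eta\downarrow0$. They are uniform in the bandwidth, but do not cover neural parametrizations, Adam, or a joint limit in which the bandwidth shrinks with $\eta$, as the default of Luo et al. does. Second, they bound total variation, and hence the MaxEnt objective gap, but not Wasserstein distance. They are asymptotic, and the frequency $d^7$ is not optimized. Third, the matching construction uses a singular kernel, and we prove attraction to its stationary policy only for strongly concave critics. We do not know whether Theorem 4.4 is sharp.

## A Additional Model Details

### A.1 Proof of Proposition 4.1

*One cycle.* A smooth kernel $h(x)=\int e^{i\omega\cdot x}\rho$ has bounded continuous derivatives through order four. Let $p$ be the law of $f^{(0)}$, and write $f^{(j)}=f^{(0)}+\eta v_j$. If $v_j$ is uniformly bounded, Taylor expansion gives, uniformly in $x$,
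$$\nabla h*(\operatorname{law}f^{(j)}-\tilde p)(x)=-\eta\,\mathbb E[\nabla^2h(x-f^{(0)})v_j]-\eta\,\nabla\Delta h*p(x)+O(\eta^{3/2}).$$
The gradient $\nabla\mathcal L(f^{(j)})$ is the left side evaluated at $f^{(j)}$. Its derivative in $x$ is $O(\eta)$, so evaluating at $f^{(0)}$ instead costs $O(\eta^2)$. We have $JJ^*v=-\nabla^2h*(pv)$ and $J\xi_p=-\nabla\Delta h*p$. Induction on $j$ therefore gives
$$v_K=-\big(q(JJ^*)J\xi_p\big)\circ f^{(0)}+O(\sqrt\eta)=S_p\circ f^{(0)}+O(\sqrt\eta).$$

*Many cycles.* By these formulas, $S_p(x)$ is the expectation of a bounded Lipschitz function of $x$ and $K$ independent samples from $p$. Thus $f\mapsto V_{\operatorname{law}f}\circ f$ is Lipschitz on $L^2(p_{\rm ref})$. A cycle is an Euler step for this vector field, with error $O(\eta^{3/2})(1+\|f\|)$. Grönwall's inequality gives convergence to its flow, whose laws satisfy (1).

*Entropy.* The velocity is $C^1$ in $x$ with bounded derivative. Changing variables along its flow gives $\frac d{d\tau}\mathcal H(p_\tau)=\mathbb E_{p_\tau}\nabla\cdot V_{p_\tau}$. Finally, $\mathbb E_p\nabla\cdot Jg=-\langle\xi_p,g\rangle$, so $\mathbb E_p\nabla\cdot S_p=D_p$. ∎

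### A.2 The Coulomb Field

For the Coulomb kernel, Plancherel's theorem shows that $J$ is an isometry from $\mathcal F$ onto the gradient fields in $L^2(dx)$. Hence $L(p)\le\|p\|_\infty$, and $JJ^*v$ is the orthogonal projection of $pv$ onto those fields.

Let $p\in H^1\cap L^\infty$. Then $J\xi_p=\nabla p$. Each $p^j\nabla p$ is a gradient, so $(JJ^*)^j\nabla p=p^j\nabla p$. With $\Phi(t)=\int_0^tq$, we obtain
$$S_p=-\nabla\Phi(p),\qquad D_p=\int\nabla p\cdot\nabla\Phi(p).\tag{5}$$
This proves (4).

## B Proofs of the Lower Bounds

The proof has three parts. Bounded gain forces the Spread field to be nearly a polynomial where the target density is low. A polynomial field is nearly orthogonal to the force of the ripple. The entropy inequality then limits how much Spread can compensate elsewhere.

### B.1 Setting and Assumptions

The critic is (3), with $m$ fixed and $a$ bounded. Constants may depend on these bounds, but not on $d$, the base critic, the kernel or the optimizer. We take $d$ large, write $\mathbb E_*$ for expectation under $p^*$, and set
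$$R=d^5,\qquad n=d^6,\qquad\mathcal B=\{|x|\le d^{2/3}\}.$$

The ratio $p^*/\mu$ lies in $[e^{-2am},e^{2am}]$. Also, $\mathbb E_\mu|x|^2\le-\mathbb E_\mu[x\cdot\nabla Q_0]=d$ and $|\nabla Q_0|\le d|x|$. Therefore $p^*(\mathcal B)=1-o(1)$ and $\mathbb E_*|\nabla Q_0|=O(d^{3/2})$.

Bobkov and Madiman (2011) prove that every log-concave density $\mu$ on $\mathbb R^d$ satisfies
$$\mu\{|\log\mu-\mathbb E_\mu\log\mu|\ge t\sqrt d\}\le2e^{-ct}$$
for all $t>0$, with a universal $c>0$. Thus, outside a set of $p^*$-probability $Ce^{-cd^{1/6}}$,
$$\big|\log(p^*(x)/\|p^*\|_\infty)+\Lambda\big|\le d^{2/3}+C.\tag{6}$$

For a density $\nu$, let $\operatorname{peak}(\nu)$ be the maximum of $\nu(E)/|E|$ over axis-parallel cubes $E$ of side $d^{-2}$. The cube centered at the origin shows that $\operatorname{peak}(p^*)\ge c\|p^*\|_\infty$.

Suppose the gain is at most $\Gamma$ along the run and at one reference density $\nu$. Define
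$$\vartheta=\frac{\operatorname{peak}(\nu)}{\Gamma u^{10}},\qquad w=p^*\{x:p^*(x)\le\vartheta\}.$$
By (6),
$$\nu=p^*\ \text{ and }\ \Gamma\le2e^{\Lambda-2d^{2/3}}\quad\Longrightarrow\quad w=1-o(1).\tag{7}$$

### B.2 Bounded Gain Makes Spread Nearly Polynomial

**Lemma B.1 (Curvature bounds the spectral density).** *If $L(\nu)\le L$ and $\varrho=\operatorname{peak}(\nu)$, then*
$$\sup_{|\omega|\ge R}(2\pi)^d|\omega|^2\rho(\omega)\le\frac{100L}\varrho,\qquad\int_{|\omega|\le R}|\omega|^2\rho\le\frac{e^{d^2}L}\varrho .$$

*Proof.* For a bounded real field $v$, testing against compactly supported $g$ gives $J^*v=-i\omega\cdot\widehat{\nu v}$. Hence
$$\int|\omega\cdot\widehat{\nu v}|^2\rho\le L\,\mathbb E_\nu|v|^2.\tag{8}$$
This extends to complex $v$. The cross term between its real and imaginary parts is odd in $\omega$ and integrates to zero.

Let $E$ attain the peak. Put $\nu_E=\nu1_E$ and $\alpha=\nu(E)=\varrho|E|$.

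*High frequencies.* Let $b=8d^4$. The Fejér density $(1-\cos bt)/(\pi bt^2)$ has Fourier transform $(1-|\omega|/b)_+$. It gives mass at most $1/(\pi d)$ to $\{|t|>d^{-3}/2\}$. Let $k$ be the product of $d$ copies.

By a union bound, $\nu_E*k$ has mass at least $\alpha/2$ on a cube of volume $(1+1/d)^d|E|\le e|E|$. Moreover, $|\hat k|\le1$, and $\hat k$ is supported in $\{|\omega|\le b\sqrt d\}\subset\{|\omega|\le R/3\}$. Plancherel and Cauchy–Schwarz give
$$\int_{|\omega|\le R/3}|\hat\nu_E|^2\ge(2\pi)^d\int(\nu_E*k)^2\ge(2\pi)^d\frac{\alpha\varrho}{4e}.$$

For $r\ge R$, apply (8) to $v=e_1e^{2irx_1/3}1_E$. On the ball of radius $r/3$ around $2re_1/3$, we have $\omega_1\ge r/3$ and $\rho(\omega)\ge\rho(re_1)$. Therefore
$$L\alpha\ge\frac{r^2}9\rho(re_1)(2\pi)^d\frac{\alpha\varrho}{4e}.$$
Since $36e<100$, the first bound follows.

*Low frequencies.* Some subcube $E'\subset E$ of side $d^{-6}$ has mass $\alpha'\ge\varrho d^{-6d}$. Its diameter is less than $1/R$, so $|\hat\nu_{E'}|\ge\alpha'/2$ for $|\omega|\le R$. Apply (8) to $v=e_i1_{E'}$ and sum over $i$. This gives
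$$\int_{|\omega|\le R}|\omega|^2\rho\le4dL/\alpha'\le e^{d^2}L/\varrho.\qquad∎$$

**Lemma B.2 (Polynomial approximation).** *Suppose the gain is at most $\Gamma$ at $p$ and at $\nu$, and $D_p\le u^3$. Then some polynomial field $Y$ of degree at most $n$ satisfies*
$$p^*\{x\in\mathcal B:|S_p(x)-Y(x)|\le u^{-3}\}\ge w-o(1).$$

*Proof.* If $\vartheta<e^{-d^2}$, then $w\le p^*(\mathcal B^c)+\vartheta|\mathcal B|=o(1)$, and there is nothing to prove. Assume $\vartheta\ge e^{-d^2}$.

Let $L=\max(L(p),L(\nu))$ and $g=q(C_p)\xi_p$. Since $0\le q\le\Gamma/L$ on $[0,L]$, the spectral theorem gives $\|g\|^2\le\Gamma D_p/L$. Thus
$$\frac{L\|g\|^2}{\operatorname{peak}(\nu)}\le\frac1{\vartheta u^7}.$$
Split $S_p=-Jg$ into $S_{\rm lo}+S_{\rm hi}$ at $|\omega|=R$.

By Plancherel and Lemma B.1, $\int|S_{\rm hi}|^2dx\le100/(\vartheta u^7)$. So $|S_{\rm hi}|>u^{-3}/2$ only on a set of volume at most $400/(\vartheta u)$. Its intersection with $\{p^*\le\vartheta\}$ has $p^*$-probability at most $400/u$.

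By Cauchy–Schwarz and Lemma B.1,
$$\int_{|\omega|\le R}|\omega||g|\rho\le(e^{d^2}/\vartheta)^{1/2}\le e^{d^2}.$$
Define $Y$ by replacing $e^{i\omega\cdot x}$ in $S_{\rm lo}$ with its Taylor polynomial of degree $n-1$. On $\mathcal B$,
$$|S_{\rm lo}-Y|\le e^{d^2}\frac{(Rd^{2/3})^n}{n!}\le e^{d^2}(ed^{-1/3})^n\le\frac{u^{-3}}2.\qquad∎$$

### B.3 Polynomial Fields Cannot Follow the Ripple

Let $s(x)=(\sin ux_1,\dots,\sin ux_m,0,\dots,0)$, so that $\nabla\varphi=-au\,s$. Let $v_a$ be the mean of $\sin^2t$ under the density proportional to $e^{a\cos t}$ on the circle. Then $v_a\to1/2$ as $a\to0$. Integration by parts identifies $av_a$ with the mean of $\cos t$, so $av_a\to1$ as $a\to\infty$.

**Lemma B.3 (Near orthogonality).** *For every polynomial field $Y$ of degree at most $n$, with the convention $0/0=0$,*
$$\mathbb E_*(|s|^2-mv_a)^2\le2m,\qquad\mathbb E_*\frac{(s\cdot Y)^2}{|Y|^2}\le2 .$$

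*Proof.* Let $\psi$ be continuous and $2\pi$-periodic, with $|\psi|\le1$ and $\int_0^{2\pi}\psi(t)e^{a\cos t}dt=0$. Then $\psi(ut)e^{a\cos ut}$ has an antiderivative bounded by $2\pi e^a/u$. For $i\le m$ and bounded smooth $F$, integration by parts in $x_i$ gives
$$|\mathbb E_*[\psi(ux_i)F]|\le\frac{2\pi e^{2a}}u\,\mathbb E_*|\partial_iF+F\partial_iQ_0|.\tag{9}$$

*First bound.* Expand the square. The diagonal terms total at most $m$. For $i\ne j$, use (9) with $\psi=\sin^2-v_a$ and $F=\psi(ux_j)$. Each off-diagonal term is $O(d^{3/2}/u)$.

*Second bound.* For $\delta>0$, set $y=Y/\sqrt{\delta+|Y|^2}$. Along any line, the derivative of $y_j$ has the sign of a polynomial of degree less than $3n$. So $y_j$ has at most $3n$ monotone pieces, and its total variation on the line is at most $6n$.

Since $\partial_i^2Q_0\ge-d$, the conditional density of $x_i$ under $p^*$, given the other coordinates, is at most $e^{2a}\sqrt{d/(2\pi)}$. Hence $\mathbb E_*|\partial_iy_j|=O(n\sqrt d)$, uniformly in $Y$ and $\delta$.

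Now expand $\mathbb E_*(s\cdot y)^2$. The diagonal terms total at most one. For $i\ne j$, use (9) with $\psi=\sin$ and $F=s_jy_iy_j$. Each of these fewer than $m^2$ terms is $O(n\sqrt d/u)=O(d^{-1/2})$. Let $\delta\downarrow0$. ∎

### B.4 The Entropy Budget

From now on, an overline denotes the average over $[0,T]$, and we omit the subscript $p_\tau$. Since $q\ge0$, the spectral theorem gives
$$\|S\|^2\le D\max_{[0,L(p_\tau)]}P .\tag{10}$$
The maximum is at most $\Gamma$. It is at most two under stability, and at most one without overshoot. Since $\|V\|^2$ is locally integrable, a cutoff argument allows test functions with bounded Hessian in (1).

**Lemma B.4 (Long-time averages).** *Every run with gain at most $\Gamma$ satisfies*
$$\limsup_{T\to\infty}\overline{D+\mathbb E\Delta Q}\le0,\qquad\limsup_{T\to\infty}\overline{\mathbb E[\nabla Q\cdot V]}\le0 .$$
*In particular, $\limsup\overline D\le d^2+amu^2$.*

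*Proof.* Using $x\cdot\nabla Q_0\le-|x|^2$ and (10),
$$\frac d{d\tau}\mathbb E|x|^2\le\|\nabla\varphi\|_\infty^2+\Gamma D .$$
Put $I(T)=\int_0^TD$. Gaussians maximize entropy for a given second moment, so
$$\mathcal H(p_T)\le C'+\tfrac d2\log(1+T+I(T)),$$
with $C'$ independent of $T$. Since $\Delta Q$ is bounded, (2) gives $I(T)=O(T)$, and then $\mathcal H(p_T)\le O(\log T)$. Dividing (2) by $T$ proves the first claim.

The second holds because $\mathbb E[\nabla Q\cdot V]=\frac d{d\tau}\mathbb EQ$ and $Q$ is bounded above. The last follows from $-\Delta Q\le d^2+amu^2$. ∎

### B.5 Proof of Theorem 4.2

We prove a bound for an arbitrary reference density.

**Proposition B.5 (General lower bound).** *For every $\varepsilon\in(0,1/2)$ there are $a,m$ with the following property for large $d$. If the optimizer is stable along a run, and has gain at most $\Gamma$ along the run and at $\nu$, then*
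$$\mathrm{err}\ge w-\tfrac12-\tfrac\varepsilon2 .$$

Theorem 4.2 follows from this and (7), with $\Gamma=2K^2$, or $\Gamma=2K$ for plain gradient descent.

*Proof.* Let $\theta=\varepsilon/20$. Choose $a\ge1$ with $av_a\ge1-\theta$, and then $m\ge4a^2/\theta^3$. Put $G^2=amu^2$.

*A set where Drift is unopposed.* Fix a time with $D\le u^3$, and take $Y$ from Lemma B.2. Let $\mathcal G$ consist of the points of $\mathcal B$ where
$$|S-Y|\le u^{-3},\qquad a|s|^2\ge(1-2\theta)m,\qquad a(s\cdot Y)^2\le\theta^2m|Y|^2 .$$
By Lemma B.3, the last two conditions fail with $p^*$-probabilities at most $2a^2/(\theta^2m)$ and $2a/(\theta^2m)$. Each is at most $\theta/2$. Writing $\mathrm{TV}$ for $\mathrm{TV}(p_\tau,p^*)$, we get
$$p_\tau(\mathcal G)\ge w-2\theta-\mathrm{TV}.$$

On $\mathcal G$, we have $|\nabla\varphi|^2\ge(1-2\theta)G^2$ and $|\nabla\varphi\cdot Y|\le\theta G|Y|$. Also, $|\nabla\varphi|=O(G)$ and $|\nabla Q_0|\le d^{5/3}=o(G)$ there. Hence
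$$\nabla Q\cdot V\ge(1-3\theta)G^2-2\theta G|S|\quad\text{on }\mathcal G.$$
Everywhere, completing the square gives $\nabla Q\cdot V\ge-|S|^2/4$.

*Growth of the expected value.* Integrate these bounds against $p_\tau$. Using $2G|S|\le G^2+|S|^2$ and $\|S\|^2\le2D$,
$$\mathbb E[\nabla Q\cdot V]\ge G^2\big(w-6\theta-\mathrm{TV}-D/u^3\big)-(\tfrac12+2\theta)D .$$
The extra term $D/u^3$ makes this true when $D>u^3$ as well. In that case the first bracket is negative, and the left side is at least $-D/2$.

*Long-time limit.* Average along horizons for which $\overline{\mathrm{TV}}\to\mathrm{err}$, and divide by $G^2$. Lemma B.4 gives
$$0\ge w-6\theta-\mathrm{err}-\frac{G^2+d^2}{u^3}-(\tfrac12+2\theta)\Big(1+\frac{d^2}{G^2}\Big).$$
Thus $\mathrm{err}\ge w-\frac12-8\theta-o(1)$. ∎

### B.6 Proof of Theorem 4.3

Take $m\ge500/\varepsilon$. Here $v_a\ge0.45$, and $w=1-o(1)$ by (7). The velocity is $V=-u^{-2}s+(S-x)$.

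*The velocity is bounded below at typical actions.* Fix a time with $D\le u^3$. Take $Y$ from Lemma B.2 and put $Z=Y-x$. By Lemma B.3, the conditions
$$|s|^2\ge m/3,\qquad(s\cdot Z)^2\le m|Z|^2/12$$
fail with $p^*$-probabilities at most $200/m$ and $24/m$. Where both hold, $s$ is at distance at least $\sqrt m/2$ from the span of $Z$. So on a set of $p^*$-probability at least $1-\varepsilon/2$,
$$|V|\ge u^{-2}\sqrt m/2-u^{-3}\ge u^{-2}.$$
This set has $p_\tau$-probability at most $u^4\|V\|^2$. Therefore $\mathrm{TV}\ge1-\varepsilon/2-u^4\|V\|^2-D/u^3$, which also holds trivially when $D>u^3$. By Lemma B.4, for all large $T$,
$$\overline{\mathrm{TV}}\ge1-\varepsilon-u^4\,\overline{\|V\|^2}.\tag{11}$$

*Part (i).* For a run that settles, (11) gives the claim. If $K=1$, then $q$ is a nonnegative constant. For a smooth kernel, the energy
$$-\mathbb E_pQ+\frac q2\int|\omega|^2|\hat p|^2\rho$$
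has derivative $-\|V\|^2$ along (1). It is bounded below, so the run settles.

*Part (ii).* Without overshoot, (10) gives
$$\|V\|^2=\|S\|^2+2\mathbb E[\nabla Q\cdot V]-\|\nabla Q\|^2\le(D+\mathbb E\Delta Q)+2\mathbb E[\nabla Q\cdot V]+\mathbb EF,$$
where $F=-\Delta Q-|\nabla Q|^2$. Integration by parts gives $\mathbb E_*F=0$. Also, $F\le d+1$ and $\|F\|_{p^*}=O(d)$. Hence
$$\mathbb EF=\int F\,(p_\tau-p^*)\le(d+1)\mathrm{TV}+\|F\|_{p^*}\sqrt{\mathrm{TV}}\le Cd\sqrt{\mathrm{TV}}.$$
Lemma B.4, Jensen's inequality and (11) now give $\frac12\le\mathrm{err}+Cdu^4\sqrt{\mathrm{err}}$. Thus $\mathrm{err}\ge cd^{-58}\ge d^{-60}$. ∎

### B.7 Proof of Theorem 4.4

*Overlap forces a high peak.* Let $r$ be either $p^*$ or the density of $\mathcal N(0,\sigma^2I)$. Constants may now depend on $\sigma$. Tile $\mathbb R^d$ by cubes of side $d^{-2}$. On each cube that meets $\mathcal B$, $\log r$ varies by $O(1)$. So the cubes that meet $\mathcal B\cap\{r\ge t\}$ have total volume $O(1/t)$. Averaging over them, every density $\nu$ satisfies
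$$\operatorname{peak}(\nu)\ge ct\,\big(r\{r\ge t\}-\mathrm{TV}(\nu,r)-o(1)\big).\tag{12}$$

Under $p^*$, the coordinates are independent and all but $m$ are standard normal. By the central limit theorem, for $X\sim p^*$,
$$\log p^*(X)=c_d+\sqrt{d/2}\,N_d,\qquad c_d=-\tfrac d2\log(2\pi e),\qquad N_d\Rightarrow\mathcal N(0,1).$$

*Part (i).* Suppose $\mathrm{err}<1/5$. Then the optimizer is stable at some $\nu=p_\tau$ with $\mathrm{TV}(\nu,p^*)<1/5$. A standard normal variable exceeds $0.8$ with probability greater than $0.21$. So (12) with $r=p^*$ gives
$$\log\operatorname{peak}(\nu)\ge c_d+0.8\sqrt{d/2}-O(1).$$
Take $\Gamma=2K^2$. Since $0.8-2\sqrt2/15>0.61$, we have $\log\vartheta\ge c_d+0.6\sqrt{d/2}$, and hence $w\ge0.72$. Proposition B.5 gives $\mathrm{err}\ge0.215$, a contradiction.

*Part (ii).* Let $\nu$ be the given density. Apply (12) with $r=\mathcal N(0,\sigma^2I)$ and $\log t=c_d-d\log\sigma-d^{2/3}/2$. Then $r\{r\ge t\}\to1$, so $\operatorname{peak}(\nu)\ge ct$. With $\Gamma=2K^2$, we get $\log\vartheta\ge c_d+d^{2/3}$. Hence $w=1-o(1)$, and Proposition B.5 gives the claim. ∎

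## C Proof of the Upper Bound

We prove Theorem 4.5. Let $L=2\|p^*\|_\infty$.

*The optimizer.* We construct a polynomial $P$ of degree at most $K$, nondecreasing on $[0,\infty)$, with $P(0)=0$, $P'(0)>0$ and $P(L)=1$, such that
$$1-P(t)\le\kappa/t\quad\text{on }(0,L],\qquad\kappa=28L\,e^{-\Lambda-2d^{2/3}}.\tag{13}$$
Let $k=\lceil K/2\rceil$, and let $T_k$ be the Chebyshev polynomial. Define
$$U(t)=\frac{1-T_k(1-2t/L)}{t/L},\qquad P(t)=\frac{\int_0^tU^2}{\int_0^LU^2}.$$
Then $\deg P=2k-1\le K$. For $t=L\sin^2\phi$ with $\phi\in[0,\pi/2]$, we have $U=2\sin^2(k\phi)/\sin^2\phi$. Thus $0\le U\le2L/t$ on $(0,L]$, and $U\ge8k^2/\pi^2$ on $[0,L/k^2]$. It follows that
$$1-P(t)\le\frac{4L^2/t}{0.64\,k^2L}\le\frac{28L}{K^2t},$$
which gives (13).

For plain gradient descent, take $P(t)=1-(1-t/L)^{K'}$, where $K'$ is the largest odd integer not exceeding $K$. Then $1-P(t)\le L/(K't)$, and all the stated properties hold.

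*The policy.* Let $q=P/t$ and $\Phi(t)=\int_0^tq$. For $0<t\le L$,
$$\Phi(t)=\Phi(L)+\log(t/L)+\chi(t),\qquad\chi(t)=\int_t^L\frac{1-P(r)}r\,dr\in[0,\kappa/t].$$
For $\beta\in[1,2]$, define $p^{(\beta)}\ge0$ by
$$\Phi(p^{(\beta)})=\big[\Phi(L)+\log(\beta p^*/L)\big]_+ .$$
Since $\chi\ge0$, we have $p^{(\beta)}\le\beta p^*\le L$. If $t=\beta p^*-2\kappa\ge\kappa$, then $\chi(t)\le\kappa/t\le\log(1+2\kappa/t)$, so $p^{(\beta)}\ge t$. In all cases,
$$0\le\beta p^*-p^{(\beta)}\le\min(2p^*,3\kappa).$$

By (6) and the choice of $\kappa$,
$$\delta:=\int\min(2p^*,3\kappa)=\mathbb E_*\min(2,3\kappa/p^*)\le Ce^{-cd^{1/6}}+Ce^{-d^{2/3}} .$$
For large $d$, it follows that $\int p^{(1)}\le1\le\int p^{(2)}$. By continuity, some $p_\infty=p^{(\beta)}$ has mass one, and
$$\mathrm{TV}(p_\infty,p^*)=\int(p^*-p_\infty)_+\le\delta .$$
Both $p^*$ and $p_\infty$ are bounded by $L$, and $0\le P\le1$ on $[0,L]$. By Appendix A.2, the optimizer is stable and does not overshoot at either policy.

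*Stationarity.* We have $\Phi(p_\infty)=(Q+b)_+$ for a constant $b$, and $q>0$ on $[0,L]$. So $p_\infty$ is Lipschitz with compact support. By (5), $V=0$ on $\{p_\infty>0\}$, and
$$D_{p_\infty}=\int\nabla p_\infty\cdot\nabla Q=-\mathbb E_{p_\infty}\Delta Q .$$
Hence the constant curve satisfies (1) and (2).

*Convergence.* Let $\Psi(t)=\int_0^t\Phi$ and $\mathcal E(p)=\int\Psi(p)-\mathbb E_pQ$. Convexity gives, pointwise,
$$\Psi(p)-\Psi(p_\infty)\ge(Q+b)_+(p-p_\infty)\ge(Q+b)(p-p_\infty).$$
So $p_\infty$ minimizes $\mathcal E$.

We use the following result of Ambrosio et al. (2008, Section 11.2). Suppose $\Psi\ge0$ is convex, differentiable, superlinear and doubling, with $\Psi(0)=0$. Suppose $r\mapsto r^d\Psi(r^{-d})$ is convex and nonincreasing, and $-Q$ is $\alpha$-convex with $\alpha>0$. Then $\mathcal E$ has a unique Wasserstein gradient flow from every law with finite second moment. The flow solves
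$$\partial_\tau p=\nabla\cdot\big(p\nabla(\Psi'(p)-Q)\big)$$
and contracts $W_2$ at rate $e^{-\alpha\tau}$.

Our $\Psi$ is a polynomial of degree at least two that is nonnegative and convex on $[0,\infty)$, so it is superlinear and doubling. The pressure $B(t)=t\Psi'(t)-\Psi(t)$ satisfies $B(0)=0$ and $B'=P$, which is nonnegative and nondecreasing. Thus $B(t)/t^{1-1/d}$ is nonnegative and nondecreasing. This is equivalent to the condition on $r^d\Psi(r^{-d})$.

By (5), the flow equation is (1). The minimizer $p_\infty$ is fixed by the flow, so the contraction gives $W_2(p_\tau,p_\infty)\le e^{-\alpha\tau}W_2(p_0,p_\infty)$. ∎
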